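# Similarity and Learning by Doing: A Short Proof of Convergence When Events Have a Density

Claude

*Autonomous unpublished manuscript*

**Keywords:** decision theory, learning by doing, similarity judgements, nearest neighbor rule, planning costs

**Abstract**

MacLeod (2003) shows that an individual who imitates the best responses to the $k$ most similar past events performs optimally in the long run. His assumptions are that events are i.i.d. with a density on $\mathbb R^d$, choices are finite in number, utility is bounded, and the optimal rule is Borel measurable. This paper proves the theorem in two short steps by counting precedents in a ball whose radius is the same for all events. The proof needs no covering lemma, maximal inequality or differentiation theorem. His result on when it is optimal not to plan is also given a brief proof.

## 1 Introduction

Agatha Christie's Miss Marple has little use for theories of crime. Faced with a suspect, she recalls the villager he most resembles and draws her conclusions from that case. The method is easy to justify if people who are alike always behave alike. It is harder to see why it should work when every case has close neighbors that call for the opposite conclusion.

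MacLeod (2003, Proposition 8) shows that it does work. If events are drawn independently from a density on $\mathbb R^d$, following the nearest precedents is asymptotically optimal for any bounded, measurable problem made up of finitely many binary choices. The best choice need not be continuous anywhere. This is the general convergence theorem announced in his abstract. His proof reduces it to a theorem of Devroye, Györfi, and Lugosi (1996), which carries all of the difficulty. The aim here is to give a complete proof that is simpler than those on which he could draw.

Cover and Hart (1967) analyzed the nearest neighbor rule under a continuity hypothesis, and there are two established ways to remove it. Stone (1977) covers the space with cones to show that no precedent is consulted too often. Collins, Kumari, and Pestov (2020) and Györfi, Pestov, Walk, and Weiss (2026) give recent versions of this argument. Devroye (1981) and Cesari and Colomboni (2020) instead use almost everywhere differentiation of integrals, which also rests on a covering lemma. In both cases the geometry is needed because the neighborhoods have radii that vary from one event to another.

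When events have a density, this variation can be removed at the outset. With high probability the $k$ nearest precedents at date $t$ lie in a ball of volume $Lk/t$, where $L$ is a large constant. One can afford to count *every* misleading precedent in that ball against the decision maker. Since the same ball serves for all events, the expected count is proportional to an ordinary moving average, and no covering argument is called for.

Section 2 recalls the planning model and the conditions under which learning by doing is optimal. Section 3, which can be read on its own, states and proves the convergence theorem. Section 4 compares the proof with earlier ones.

## 2 The Model

In MacLeod's basic model one of $N$ events is drawn at each date $t=0,1,\ldots$, independently, from an unknown distribution. The individual has a Dirichlet prior with parameters $(b\lambda_1,\ldots,b\lambda_N)$, where $b>0$ and $\sum_i\lambda_i=1$. Whatever else has been observed, an unseen event of prior probability $\lambda$ therefore occurs at date $s$ with probability
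$$h_s=\frac{b\lambda}{b+s}.$$

Her payoff is higher by $\Delta=u_g-u_b>0$ if she has already experienced the current event or planned for it, and she discounts by $\delta\in(0,1)$. Before each draw she may plan for $n$ unfamiliar events at cost $c(n)$, where $c$ is convex and strictly increasing with $c(0)=0$. Write $mc(n)=c(n)-c(n-1)$ and $mc(0)=0$.

A plan matters only on the first occurrence of its event. Let $\tau\in\{0,1,\ldots,\infty\}$ be the wait from date $t$ until an unseen event occurs. The marginal benefit of planning for it is then
$$mb(t,b,\lambda,\delta)=\Delta\,E\{\delta^{\tau}\}. \tag{1}$$

**Proposition 1** *For $b>0$ and $\lambda,\delta\in(0,1)$, the marginal benefit falls strictly with $t$ and rises strictly with $b$, $\lambda$ and $\delta$. As $b\to\infty$ it tends to $\Delta\lambda/(1-\delta+\lambda\delta)$. As $b\to0$ it tends to $\Delta\lambda$ if $t=0$, and to zero otherwise.*

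Now take $\lambda_i=1/N$ and write $mb_t=mb(t,b,1/N,\delta)$. Let $n_t^*$ be the number, possibly infinite, of integers $n\geq1$ with $mc(n)<mb_t$.

**Proposition 2** *The number $n_t^*$ is nonincreasing in $t$, nondecreasing in $b$, and zero after some date. Let $T\geq0$ be the earliest such date. If $N\geq T+\sum_t n_t^*$, as is true for all large $N$, then it is optimal to make $n_t^*$ plans at date $t$, and*
$$mc(n_t^*+1)\geq mb_t\geq mc(n_t^*).$$
*For any $N>\Delta/mc(1)$ and all sufficiently small $b$, the only optimal policy is to make no plans and learn by doing.*

These are Propositions 1 and 4 of MacLeod (2003), and they are proved in the appendix. The intuition is that an individual with weak prior beliefs soon stops expecting events she has not seen, so plans for them do not repay their cost.

## 3 Behavioral Implications: Similarity and Optimality in the Long Run

Suppose now that the events $\omega^1,\omega^2,\ldots$ are i.i.d. in a convex set $\Omega\subset\mathbb R^d$, with a law $\mu$ that is absolutely continuous with respect to Lebesgue measure. Nothing more is assumed of its density $f$. Choices lie in $Z=\{0,1\}^m$, utility $U(z|\omega)$ is bounded and Borel measurable, and $\sigma^*(\omega)\in\arg\max_z U(z|\omega)$ is a Borel measurable optimal rule. Extend $\sigma^*$ to a Borel map from $\mathbb R^d$ to $Z$, and let $f=0$ outside $\Omega$.

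At date $t$ the individual knows the history $H^t$, which lists the *precedents* $\omega^1,\ldots,\omega^{t-1}$ and the optimal response to each.

**Definition 3** *For $t>k$, the $k$-nearest neighbor rule selects the $k$ precedents closest to $\omega^t$ in Euclidean distance, with ties broken in any measurable way. It sets $\sigma_i(\omega^t|H^t)=1$ if more than half of them have $\sigma_i^*=1$, and $\sigma_i(\omega^t|H^t)=0$ otherwise.*

Let $U^t=E\{U(\sigma(\omega^t|H^t)|\omega^t)\}$ and $U^*=E\{U(\sigma^*(\omega^t)|\omega^t)\}$. MacLeod's theorem is the case of fixed odd $k$ in the next proposition.

**Proposition 4** *Suppose that events are i.i.d. with a density, $U$ is bounded and Borel measurable, and $\sigma^*$ is Borel measurable. Then for every $k\geq1$ the $k$-nearest neighbor rule satisfies*
$$\lim_{t\to\infty}U^t=U^*.$$
*The same is true if $k$ varies with $t$ and $k/t\to0$.*

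Apart from Fubini's theorem, Markov's inequality and bounded convergence, the proof uses one fact: continuous functions with compact support are dense in $L^1(\mathbb R^d)$ (Rudin (1987), Theorem 3.14).

**Proof.** Let $e_t(x)$ be the probability that the rule does not choose $\sigma^*(x)$ when $\omega^t=x$. Since $0\leq U^*-U^t\leq2\sup|U|\int e_t\,d\mu$, it is enough to show that $\int e_t\,d\mu\to0$.

Fix $L>0$, let $B_t$ be the closed ball about the origin with volume $v_t=Lk/t$, and put
$$p_t(x)=\mu(x+B_t),\qquad q_t(x)=\mu\{y\in x+B_t:\sigma^*(y)\neq\sigma^*(x)\}.$$

*Step 1: Counting.* Fix $x$. Let $S$ be the number of precedents in $x+B_t$, and let $W$ be the number of these whose optimal response differs from $\sigma^*(x)$. If $S\geq k$, all $k$ selected precedents lie in the ball. If also $W<k/2$, a strict majority of them have the response $\sigma^*(x)$, and the rule chooses it. So a mistake requires $S<k$ or $W\geq k/2$.

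Among $t$ independent draws from $\mu$, at most $k$ can lie in $x+B_t$ while sharing it with fewer than $k$ of the others. Each draw does so with probability $p_t(x)\Pr\{S<k\}$. Taking expectations gives $t\,p_t(x)\Pr\{S<k\}\leq k$. Markov's inequality gives $\Pr\{W\geq k/2\}\leq2t\,q_t(x)/k$. Since $t/k=L/v_t$, and reading $1/0$ as $\infty$,
$$e_t(x)\leq\min\left\{1,\ \frac1L\cdot\frac{v_t}{p_t(x)}+2L\cdot\frac{q_t(x)}{v_t}\right\}. \tag{2}$$

*Step 2: Averaging.* For $g\in L^1(\mathbb R^d)$ let $A_tg(x)=v_t^{-1}\int_{B_t}g(x+h)\,dh$. Fubini's theorem gives $\|A_tg\|_1\leq\|g\|_1$. Hence, for any continuous $\varphi$ with compact support,
$$\|A_tg-g\|_1\leq2\|g-\varphi\|_1+\|A_t\varphi-\varphi\|_1.$$
The last term tends to zero by uniform continuity, because $B_t$ shrinks to the origin. The first is arbitrarily small for a suitable $\varphi$. Thus $A_tg\to g$ in $L^1$, hence in Lebesgue measure, and hence in $\mu$-probability by absolute continuity.

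Taking $g=f$ gives $p_t/v_t\to f$ in $\mu$-probability. Next take $g=f\,\mathbf 1\{\sigma^*\neq z\}$. On the set $\{\sigma^*=z\}$ one has $A_tg=q_t/v_t$ and $g=0$. As $Z$ is finite, $q_t/v_t\to0$ in $\mu$-probability. Since $f>0$ $\mu$-almost surely, bounded convergence in (2) yields
$$\limsup_{t\to\infty}\int e_t\,d\mu\leq\int\min\left\{1,\frac1{Lf}\right\}d\mu.$$
The left side does not depend on $L$, and the right side tends to zero as $L\to\infty$. ■

The two terms in (2) are the two ways in which experience can fail. The individual may have too few relevant precedents, or those she has may mislead her. A large $L$ makes the first risk small. It multiplies the bound on the second only by a constant, and that bound vanishes with experience.

## 4 Discussion

The closest earlier argument is that of Cesari and Colomboni (2020, Section 2). For $k=1$ they also split the error according to whether a ball is empty or contains a misleading observation. They tune its radius to the point $x$ and assume that $x$ is a Lebesgue point, so the differentiation theorem is needed to reach Proposition 4. Chaudhuri and Dasgupta (2014) use balls of prescribed probability, whose radii again depend on $x$, and also appeal to differentiation.

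The separate devices used above are classical. Moore and Yackel (1977) compare nearest neighbor methods with windows of fixed width in density estimation. The $L^1$ convergence of moving averages is a basic tool in Devroye and Györfi (1985). The bound on $\Pr\{S<k\}$ is a form of the binomial inequality $E\{1/(1+S)\}\leq1/(tp_t(x))$, for which see Györfi, Kohler, Krzyżak, and Walk (2002). The conclusion for varying $k$ is also known. The contribution here is the observation that, with one radius for all events, these devices prove the whole theorem.

Some care is needed on this point. Pestov (2026), reporting a correction to Cérou and Guyader (2006), shows that in general metric spaces convergence in measure of averages at a common radius does not imply consistency of the nearest neighbor rule. The obstacle is that the rule chooses its own radius at each point. The proof above never averages over the ball chosen by the rule. It bounds a *count* in that ball by the count in a larger one, and the density ensures that a single factor $L$ suffices for most events.

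### 4.1 On the Parsimony of the Proof

When the results they cite are written out, the standard proofs and the present one have the following parts.

| Proof | Approximation | Geometry | Probability |
|---|---|---|---|
| By Stone's lemma | Continuous functions are dense, or Lusin's theorem | A covering by cones, a distance inequality in each cone, and a bound on how often a point is selected | The neighbors approach the current event, and a symmetrization exchanges it with a precedent |
| By differentiation | Continuous functions are dense | A Vitali or Besicovitch covering lemma and a maximal inequality, giving almost everywhere convergence | An estimate in a ball whose radius depends on the event |
| Section 3 | Continuous functions are dense | None | A count in a ball of common radius |

The present proof keeps the approximation step that all three share and drops the geometric step. One can confirm this by noting that the shape of $B_t$ is never used. Suppose precedents $y$ are ranked by a Borel dissimilarity $s(y-x)$. Suppose too that the sets $\{s\leq a\}$ attain every small positive volume, and shrink to the origin as that volume tends to zero. With these sets as the $B_t$, the proof applies word for word, without symmetry, convexity or a triangle inequality.

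The earlier methods do accomplish more in one direction, since they cover singular distributions of events. The argument here uses absolute continuity in an essential way. That is one of MacLeod's hypotheses, so his theorem is obtained at full strength.

## A Appendix

### A.1 Proofs of Propositions

Neither proof below is used in Section 3.

**Proof of Proposition 1.** Since $\Pr\{\tau=1\}>0$, expression (1) is strictly increasing in $\delta$. The identity $\delta^\tau=(1-\delta)\sum_{j\geq\tau}\delta^j$ gives
$$mb(t,b,\lambda,\delta)=\Delta(1-\delta)\sum_{j=0}^{\infty}\delta^j\left[1-\prod_{s=t}^{t+j}(1-h_s)\right]. \tag{3}$$
This is strictly increasing in each of $h_t,h_{t+1},\ldots\in(0,1)$. Now $h_s$ falls strictly with $s$, rises strictly with $\lambda$, and for $s\geq1$ rises strictly with $b$, while $h_0=\lambda$. The monotonicity claims follow.

As $b\to\infty$ every $h_s$ tends to $\lambda$, and as $b\to0$ every $h_s$ with $s\geq1$ tends to zero. Dominated convergence in (3) gives the two limits. ■

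**Proof of Proposition 2.** The accounting follows MacLeod (2003). Monotonicity of $n_t^*$ is immediate from Proposition 1. Since $\Pr\{\tau=j\}\leq h_t$ for every $j$,
$$mb_t\leq\frac{\Delta}{(1-\delta)N}\cdot\frac{b}{b+t}.$$
Hence $n_t^*=0$ for large $t$. Once $N\geq\Delta/((1-\delta)mc(1))$ one has $n_t^*=0$ for all $t$, so the condition $N\geq T+\sum_tn_t^*$ holds for all large $N$.

Planning does not affect which events occur. A plan made at date $t$ for an unfamiliar event adds $\Delta$ at that event's first occurrence and nothing at other dates. So the gain from any policy $(n_t)$ over making no plans is
$$E\sum_{t=0}^\infty\delta^t\left[n_t\,mb_t-c(n_t)\right]. \tag{4}$$

Suppose $N\geq T+\sum_tn_t^*$. Because $mc$ is nondecreasing, $n_t^*$ satisfies the stated inequalities and maximizes the bracket at date $t$. At the start of date $t\leq T$, at most $t+\sum_{s<t}n_s^*$ events are familiar, which leaves at least $n_t^*$ to plan for. The policy $(n_t^*)$ is therefore feasible, and so optimal.

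Finally, if $N>\Delta/mc(1)$, Proposition 1 gives $mb_t\leq mb_0<mc(1)$ for all $t$ when $b$ is small. As $c(n)\geq n\,mc(1)$, every bracket in (4) with $n_t\geq1$ is negative, and making no plans is the only optimal policy. ■
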